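# Beyond Single-Weight Scores: Lossless Symmetric Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric post-training pruning asks a sparse weight matrix to reproduce a dense one on both input and output calibration data. Its existing theory prices the removal of one weight while all others stay fixed. We study what happens when a constant fraction of the weights is removed and the rest are refitted.

For generic rank-deficient calibration and i.i.d. weights, we find the asymptotically sharp threshold at which magnitude, Wanda, RIA and SymWanda masks admit zero error. It is given by counting conditions on unions of rows and columns. For SymWanda, these can be strictly stronger than the parameter count and the per-channel counts together. The same argument yields a structure theorem for all masks, and hence for the generic tensor matroid: up to a lower-order term, every rank deficiency comes from an overloaded union of boundedly many rectangles.

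For full-rank calibration with random eigenvectors and unequal channel scales, we give an asymptotically exact formula for the error after refitting.

## 1 Introduction

Post-training pruning shrinks a trained network by zeroing weights, guided by a small calibration set. Wanda (Sun et al., 2024) and RIA (Zhang et al., 2024) select the weights by inexpensive scores. Yi (2025, Chapter 6), based on Yi and Richtárik (2025), derives such scores from one objective. Given weights $W\in\mathbb R^{b\times c}$, input calibration $X\in\mathbb R^{a\times b}$ and output calibration $Y\in\mathbb R^{c\times d}$, one seeks a sparse $\widetilde W$ minimizing

$$g(\widetilde W)=\|X(\widetilde W-W)\|_F+\|(\widetilde W-W)Y\|_F.\tag{Sym}$$

Deleting $W_{jk}$ and changing nothing else costs $|W_{jk}|(\|X_{:j}\|_2+\|Y_{k:}\|_2)$, the SymWanda score.

The objective also allows the surviving weights to move. With the input term alone, the columns decouple, and a generic column can be repaired exactly when it keeps at least $a$ weights. With both terms, repairing a column disturbs the rows, and conversely. Our first question is:

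*Which score-based masks can be refitted to zero symmetric error?*

When the calibration has full rank, zero error is impossible. This raises a second question:

*What does a pruned weight cost once the others have been refitted?*

We make the following **contributions**.

- We give an explicit asymptotic formula for the number of weights a score-based mask must regrow to become lossless. We also give a sharp criterion for that number to be exactly zero (Theorem 3.4). The theorem is deterministic and covers every mask close to a monotone density profile.
- We show that total and per-channel counts decide the matter for Wanda and RIA (Corollary 3.5), but not for SymWanda (Example 4.2).
- For arbitrary masks, we prove that obstructions have bounded complexity (Theorem 3.7). A small deficiency disappears after a small decrease in the calibration ranks (Theorem 3.8).
- We compute the refitted error in a full-rank model with unequal channel scales and pruning probabilities (Theorem 3.10).

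## 2 Related Work

**Pruning with refitting.** Updating the surviving weights goes back to Hassibi and Stork (1993) and underlies SparseGPT (Frantar and Alistarh, 2023). Wagner et al. (2025) observe that the choice of score matters less after reconstruction. We know of no analysis of refitting for (Sym).

**Rigidity and tensor codes.** Our first question leads to the generic tensor matroid. Brakensiek et al. (2024) show that it is dual to the bipartite rigidity matroid of Kalai et al. (2016). The latter also governs low-rank completion and maximally recoverable tensor codes (Gopalan et al., 2017). The combinatorial descriptions collected by Brakensiek et al. require one of $a,d,b-a,c-d$ to be at most three, and counting conditions fail in general.

**Random patterns.** For homogeneous random patterns, the total count gives the threshold in several settings (Kumar et al., 2016; Peled and Peleg, 2024; Pfister et al., 2026). Krivelevich et al. (2026) treat pseudorandom graphs with a loss of constant factors. Peled (2026) allows unequal degrees in sparse random graphs of fixed dimension. Pruning requires dense, inhomogeneous patterns, with ranks proportional to the matrix size. We are not aware of a sharp result in that regime.

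**Techniques.** Lemma A.5 adapts the symmetry and sharp-threshold method of Kudekar et al. (2017) and Kumar et al. (2016). We also use the counting argument of Lovász and Szegedy (2006), the regularity iteration of Alon et al. (2000), and classical combinatorial shifting. Lemma A.7 is a generic analogue of two-sided sparse sketching (Dasarathy et al., 2015). Equation (1) below is of coherent-potential type (Soven, 1967; see also Au et al., 2021). Its scalar case is familiar from sketching (Dereziński et al., 2020).

## 3 Lossless Symmetric Pruning

### 3.1 Prerequisites

A *mask* is the set $P\subseteq\Omega=[b]\times[c]$ of pruned positions. We identify it with its indicator matrix. It is *lossless* if some $\widetilde W$ vanishing on $P$ has $g(\widetilde W)=0$. Outside Section 3.5 we assume the following.

**Assumption 3.1.** We have $1\le a<b$ and $1\le d<c$, and $(X,W,Y)$ has a joint density.

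For $S\subseteq\Omega$, define

$$\mathrm{rk}_{m,n}(S)=\max_{A\in\mathbb R^{m\times b},\,B\in\mathbb R^{n\times c}}\dim\operatorname{span}\{A_{:j}\otimes B_{:k}:(j,k)\in S\},$$

and put $\nu_{m,n}(S)=|S|-\mathrm{rk}_{m,n}(S)$. Almost every pair $(A,B)$ attains the maximum for all $S$ at once. We call such pairs *generic*.

**Lemma 3.2.** *Let $m=b-a$ and $n=c-d$. Almost surely, for every mask $P$, the least number of positions that must be removed from $P$ to make it lossless is $\nu_{m,n}(P)$.*

The statement holds for all masks simultaneously, so $P$ may depend on the data. At most $mn$ weights can be pruned losslessly. The block $[m]\times[n]$ attains this bound, but it ignores the sizes of the weights.

### 3.2 Counting conditions

A *profile* is a matrix $Q\in[0,1]^{b\times c}$, and we write $Q(S)=\sum_{e\in S}Q_e$. Sets of rows $J$ and columns $K$ define the *cross* $C(J,K)=(J\times[c])\cup([b]\times K)$. The *excess* of $Q$ is

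$$\mathrm{exc}_{m,n}(Q)=\max\Big\{Q(\Omega)-mn,\ \max_{|J|\le m,\,|K|\le n}\big[Q(C(J,K))-n|J|-m|K|+|J||K|\big]\Big\}.$$

It is nonnegative, because $J$ and $K$ may be empty.

**Lemma 3.3.** *Every mask satisfies $\nu_{m,n}(P)\ge\mathrm{exc}_{m,n}(P)$.*

In terms of kept weights, zero excess means two things.

- **Total count.** The layer keeps at least $ac+bd-ad$ weights.
- **Cross counts.** Any $u\le b-a$ rows and $v\le c-d$ columns together keep at least $du+av$ weights.

The cross counts for a single row or column are the *line counts*. When $|P|=mn$, the cross counts are the Laman conditions of Kalai et al. (2016).

### 3.3 Score-based masks

A profile is *monotone* if it is nonincreasing in each index after reordering the rows and columns. A mask $P$ is *$\delta$-close* to $Q$ if

$$|P(J\times K)-Q(J\times K)|\le\delta bc\quad\text{for all }J\subseteq[b],\ K\subseteq[c].$$

**Theorem 3.4 (Main theorem).** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $b,c\ge1/\delta$, $1\le m\le b$ and $1\le n\le c$, and let $P$ be $\delta$-close to a monotone profile.*

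*(i) We have $\mathrm{exc}_{m,n}(P)\le\nu_{m,n}(P)\le\mathrm{exc}_{m,n}(P)+\varepsilon bc$.*

*(ii) Let $m_0\le m-\varepsilon b$ and $n_0\le n-\varepsilon c$ be positive integers. Suppose $P$ has at most $n_0$ entries in each row, at most $m_0$ in each column, and $\mathrm{exc}_{m_0,n_0}(P)\le\delta bc$. Then $\nu_{m,n}(P)=0$.*

**Theorem interpretation.** For these masks, the necessary conditions are sufficient up to a small shift in rank:

$$\text{counts hold at }(a+\lceil\varepsilon b\rceil,\,d+\lceil\varepsilon c\rceil)\ \Longrightarrow\ \text{lossless at }(a,d)\ \Longrightarrow\ \text{counts hold at }(a,d).$$

For a sorted monotone profile, only initial segments $J,K$ matter. Its excess can therefore be computed from prefix sums in time $O(bc)$.

**Corollary 3.5 (One-sided profiles).** *If the profile is constant along each row, or along each column, the condition on the excess in (ii) can be replaced by $|P|\le m_0n_0$.*

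**Table 1.** Conditions that decide losslessness.

| Method | Score divided by $\lvert W_{jk}\rvert$ | Comparison group | Profile | Deciding counts |
|---|---|---|---|---|
| Magnitude | $1$ | layer, column or N:M | constant along rows | total, line |
| Wanda | $\lVert X_{:j}\rVert_2$ | layer, column or N:M | constant along rows | total, line |
| RIA | $(\lVert W_{j:}\rVert_1^{-1}+\lVert W_{:k}\rVert_1^{-1})\lVert X_{:j}\rVert_2^\alpha$ | layer | constant along rows | total, line |
| OWanda | $\lVert Y_{k:}\rVert_2$ | layer | constant along columns | total, line |
| SymWanda | $\lVert X_{:j}\rVert_2+\lVert Y_{k:}\rVert_2$ | layer | monotone | total, cross |

Each method prunes a prescribed number of lowest-scoring weights in every comparison group. The N:M groups lie within columns, and all columns are treated alike.

**Proposition 3.6.** *Let the entries of $W$ be i.i.d., integrable and independent of $(X,Y)$. Fix $\delta>0$. With probability tending to one as $\min(b,c)\to\infty$, each mask in Table 1 is $\delta$-close to a profile of the listed type.*

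### 3.4 General masks

Every set $S$ gives a lower bound $\nu_{m,n}(P)\ge|P\cap S|-\mathrm{rk}_{m,n}(S)$. Crosses do not suffice for arbitrary masks, but sets of bounded complexity do. Call $S$ an *$L$-block set* if it is a union of cells for some partitions of the rows and columns into at most $L$ classes each.

**Theorem 3.7 (Bounded obstructions).** *For every $\varepsilon>0$ there is $L$ such that, for all $1\le m\le b$, $1\le n\le c$ and every mask $P$, some $L$-block set $S$ satisfies*

$$\nu_{m,n}(P)\le|P\cap S|-\mathrm{rk}_{m,n}(S)+\varepsilon bc.$$

The next result turns approximate statements into exact ones, at every size.

**Theorem 3.8 (Removing a small deficiency).** *Suppose $P$ has at most $n$ entries in each row and at most $m$ in each column. If $\nu_{m,n}(P)\le st/4$ for positive integers $s,t$, then $\nu_{m+2s,\,n+2t}(P)=0$.*

### 3.5 Full-rank calibration

We now use the squared variant of (Sym), with optional damping $\lambda\ge0$. Define $H\Delta=X^\top X\Delta+\Delta YY^\top+\lambda\Delta$, and view $H$ as a matrix indexed by $\Omega$. The refitted error is

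$$\mathcal E=\min_{\Delta:\ \Delta=-W\text{ on }P}\ \|X\Delta\|_F^2+\|\Delta Y\|_F^2+\lambda\|\Delta\|_F^2.$$

**Assumption 3.9.** For some $\kappa\ge2$, the following hold.

1. $X^\top X=D_1U\Lambda_1U^\top D_1$ and $YY^\top=D_2V\Lambda_2V^\top D_2$, where $U,V$ are independent Haar orthogonal matrices. The channel scales $D_i$ and spectra $\Lambda_i$ are deterministic diagonal matrices with entries in $[0,\kappa]$.
2. $\kappa^{-1}I\preceq H\preceq\kappa I$ for all $U,V$.
3. $W$ is independent of $(U,V)$ and has independent symmetric entries.
4. $P=\{e:|W_e|\le\tau_e\}$ for deterministic thresholds, and $q_e=\Pr(e\in P)\in[1/\kappa,1-1/\kappa]$.

The thresholds may be those of SymWanda, with channel norms replaced by their root mean squares. Put $\omega_e=\mathbb E[W_e^2\mathbf 1_{e\in P}]$.

**Theorem 3.10 (Refitted error).** *Under Assumption 3.9, for each $H$ there is a unique positive vector $\theta$ such that*

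$$\theta_e\big[(H+\mathrm{Diag}\,\theta)^{-1}\big]_{ee}=q_e\qquad(e\in\Omega).\tag{1}$$

*Moreover, for a constant $C_\kappa$ depending only on $\kappa$,*

$$\mathbb E\,\bigg|\,\mathbb E[\mathcal E\mid H]-\sum_e\frac{1-q_e}{q_e}\,\theta_e\,\omega_e\bigg|\le\frac{C_\kappa\,bc}{\sqrt{\min(b,c)}}\max_e\omega_e.$$

Without refitting, the coefficient of $\omega_e$ is $H_{ee}=\|X_{:j}\|_2^2+\|Y_{k:}\|_2^2+\lambda$ for $e=(j,k)$. Refitting replaces it by $\theta_e(1-q_e)/q_e$. By (1), this is at most $H_{ee}$, with equality when $H$ is diagonal.

**Corollary 3.11.** *Suppose also that $D_1,D_2$ are identities and $q_e\equiv q$. Let $h_i$ be the eigenvalues of $H$, and let $\theta_*$ solve $\frac1{bc}\sum_i\frac{\theta_*}{\theta_*+h_i}=q$. Then*

$$\mathbb E\,\mathcal E=\Big(\frac{1-q}{q}\theta_*+O_\kappa\big(\min(b,c)^{-1/2}\big)\Big)\sum_e\omega_e.$$

For instance, let the calibration ranks be $a,d$ and fix $\lambda>0$. A fraction $q_*=(1-a/b)(1-d/c)$ of the $h_i$ equal $\lambda$. For $q<q_*$, the leading coefficient is therefore at most $\lambda(1-q)/(q_*-q)$. Below the threshold, an update comparable in norm to the pruned weights achieves relative error $O(\lambda)$.

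## 4 Examples

**Example 4.1 (Counts alone do not suffice).** Let $b=c$ be divisible by four and $P=\{(j,k):j+k\text{ odd}\}$. This mask is 2:4 sparse along both axes.

For $a=d\le b/4$, all counts hold. Indeed, $|P|=b^2/2\le m^2$. A cross of $w\le2m$ lines contains at most $\min(w,b)\,b/2$ pruned entries, and it is allowed at least $mw-w^2/4$, which is no smaller.

Yet $P$ is lossy already for $a=d=1$. Take a row $x$ of $X$ and a column $y$ of $Y$. The matrix $E_{jk}=x_jy_k(\mathbf 1_{j\text{ odd}}-\mathbf 1_{k\text{ odd}})$ is supported on $P$. It is orthogonal to every $\Delta$ with $X\Delta=0$ and $\Delta Y=0$. Zero error would force $\langle E,W\rangle=0$, which has probability zero.

**Example 4.2 (A cross sets the SymWanda threshold).** Let $b=c\to\infty$ and $a=d=\lfloor\rho b\rfloor$. Give $X$ independent centered Gaussian entries, with variance $1/a$ in half of its columns and $9/a$ in the others. Draw $Y^\top$ independently in the same way. Let $|W_{jk}|$ be uniform on $[2,3]$ with probability $0.8$, and uniform on $[6,7]$ otherwise.

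Prune all SymWanda scores at most $12$. By Hoeffding's inequality, the mask is $o(1)$-close to the block profile

$$\begin{pmatrix}0.8&0.8\\0.8&0\end{pmatrix},$$

and its line sums agree with this profile up to $o(b)$. The sparsity is $60\%$, and the total and line counts hold for every $\rho<0.2$.

However, the weak rows and columns together keep only $(0.15+o(1))b^2$ weights. The mask is therefore lossy for $\rho>0.15$.

Conversely, the profile has zero excess at $\rho=0.15$. The cross condition is piecewise bilinear in the fractions of rows and columns used. Up to symmetry, its nontrivial corners are:

| Fractions | $(.5,0)$ | $(.85,0)$ | $(.5,.5)$ | $(.85,.5)$ | $(.85,.85)$ |
|---|---|---|---|---|---|
| Kept$/b^2$ | .1 | .31 | .15 | .325 | .3775 |
| Required$/b^2$ | .075 | .1275 | .15 | .2025 | .255 |

By Theorem 3.4, the threshold is exactly $\rho=0.15$. By Corollary 3.5, magnitude pruning at the same sparsity has threshold $1-\sqrt{0.6}\approx0.225$. The score that is optimal for one deletion can thus be strictly worse after refitting.

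## 5 Discussion and Future Work

**Beyond pruning.** When $a=d$, the kept entries determine a generic rank-$a$ matrix up to finitely many choices exactly when $\nu_{b-a,c-a}(P)=0$ (Brakensiek et al., 2024). Theorem 3.4 therefore also locates the completion threshold at proportional rank under monotone sampling probabilities.

**Finite layers.** Our $\delta(\varepsilon)$ is far too small to certify a layer of practical size, and we have not tested trained models. A polynomial dependence on $\varepsilon$ remains open.

**Better scores.** Theorem 3.10 turns the choice of thresholds into an explicit optimization problem. Solving it would give a score designed for refitting.

## A Missing Proofs

### A.1 Facts used in the proofs

**Fact A.1 (Elementary properties).**

(a) Adding an entry to a set raises exactly one of $\mathrm{rk}$ and $\nu$, by one. Both are invariant under row and column permutations.

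(b) If $m'\ge m$ and $n'\ge n$, then $0\le\mathrm{rk}_{m',n'}(S)-\mathrm{rk}_{m,n}(S)\le m'n'-mn$. Indeed, deleting the extra rows of $A$ and $B$ deletes that many coordinates.

(c) Split the rows into $p$ equal batches $J_i$ and the columns into $p'$ equal batches $K_{i'}$. Taking $A,B$ block diagonal with generic blocks gives

$$\nu_{pm,\,p'n}(P)\le\sum_{i,i'}\nu_{m,n}\big(P\cap(J_i\times K_{i'})\big).$$

**Fact A.2** (Bourgain et al., 1992, in the form of Grimmett et al., 2016). Let an increasing event of finitely many independent nondegenerate bits have probability $\pi\in(0,1)$. Let $I_f$ be the probability that bit $f$ is pivotal. For an absolute constant $c_0>0$,

$$\sum_fI_f\ge c_0\,\pi(1-\pi)\log\frac1{2\max_fI_f}.$$

**Fact A.3** (Frieze and Kannan, 1999). Given $P$ and $\delta>0$, any partitions of the rows and columns into at most $\ell$ classes each have refinements into at most $\ell\,2^{\lceil1/\delta^2\rceil}$ classes each such that $P$ is $\delta$-close to the profile of its cell averages.

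**Fact A.4** (Meckes, 2019, Chapter 5). A function on $SO(b)\times SO(c)$ that is $1$-Lipschitz in the Frobenius metric has variance $O(1/\min(b,c))$ under Haar measure.

### A.2 Proofs of Lemmas 3.2 and 3.3

Write $X=[X_1,X_2]$ with $X_1$ square, and put $A=[-(X_1^{-1}X_2)^\top,I_m]$. The rows of $A$ span $\ker X$. Define $B$ from $Y^\top$ in the same way. Multiplying $A$ and $B$ on the left by invertible matrices changes no ranks. Hence some pair of this normal form is generic, and so is almost every such pair. In particular, $(A,B)$ is almost surely generic.

The solutions of $X\Delta=0$ and $\Delta Y=0$ are the matrices $A^\top ZB$. Their restrictions to $P$ form a subspace of dimension $\mathrm{rk}_{m,n}(P)$, and $P$ is lossless exactly when this subspace contains $-W|_P$. Given $(X,Y)$, the matrix $W$ has a density. Almost surely, therefore, each of the finitely many masks is lossless exactly when $\nu_{m,n}=0$ for it. The largest lossless subset of $P$ then has $\mathrm{rk}_{m,n}(P)$ entries, which proves Lemma 3.2.

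For Lemma 3.3, the vectors indexed by $C(J,K)$ lie in

$$\operatorname{span}(A_{:J})\otimes\mathbb R^n+\mathbb R^m\otimes\operatorname{span}(B_{:K}).$$

This space has dimension at most $n|J|+m|K|-|J||K|$, and the whole space has dimension $mn$. ∎

### A.3 A rank estimate for block profiles

Say that $R$ *spans* $e$ if $\mathrm{rk}(R\cup\{e\})=\mathrm{rk}(R)$.

**Lemma A.5.** *Fix positive integers $L,\mu,\mu'$ and an $L\times L$ array with entries in $(0,1]$. Let $Q$ be its blow-up into cells of size $h\times h$. Put $N=(Lh)^2$ and $\mathrm{rk}=\mathrm{rk}_{\mu h,\mu'h}$. Let $R$ contain each entry $e$ independently with probability $Q_e$. As $h\to\infty$,*

$$\mathbb E\,\nu(R)\le\max_{S\text{ a union of cells}}\,[Q(S)-\mathrm{rk}(S)]+o(N).$$

*Proof.* For $t\in[0,1]$, let $R_t$ have inclusion probabilities $tQ_e$. Every set function $F$ satisfies

$$\frac{d}{dt}\mathbb EF(R_t)=\sum_fQ_f\,\mathbb E\big[F(R_t\cup f)-F(R_t\setminus f)\big].\tag{2}$$

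*Step 1: each cell has a sharp threshold.* Let $\pi_e(t)$ be the probability that $R_t\setminus e$ spans $e$. It depends only on the cell of $e$. Let $I_f$ be the pivotal probabilities of this event, and $I=\sum_fI_f$.

Consider the permutations within row and column classes that fix $e$. They preserve the event and the law of $R_t$, and every $f\ne e$ has an orbit of size at least $h-1$. Thus $\max_fI_f\le I/(h-1)$. By Fact A.2, either $I\ge\sqrt h$ or

$$I\ge c_0\,\pi_e(1-\pi_e)\log\frac{h-1}{2\sqrt h}.$$

By (2), $\pi_e'\ge I\min Q$. Integrating gives $\int_0^1\pi_e(1-\pi_e)\,dt=O(1/\log h)$.

It suffices to show that every sequence of values of $h$ has a subsequence satisfying the lemma. By Helly's selection theorem, we may assume that the $L^2$ nondecreasing functions $\pi_e$ converge pointwise. Each limit equals $0$ below some threshold in $[0,1]$ and $1$ above it.

Let $S$ be the union of the cells whose threshold is less than $1$. Fix $0<t_1<t_2<1$ above all those thresholds. Then $\pi_e\to\mathbf 1_{e\in S}$ uniformly on $[t_1,t_2]$.

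*Step 2: the sample inside $S$ nearly spans $S$.* Put $\phi(t)=\mathbb E\nu(R_t)$ and $\phi_S(t)=\mathbb E\nu(R_t\cap S)$. On $[t_1,t_2]$, equation (2) gives $\phi'=Q(S)+o(N)$.

Remove the entries of $R_t\setminus S$ one at a time. Removing $e$ can lower $\nu$ only if $R_t\setminus e$ spans $e$. Hence, on the same interval,

$$0\le\phi-\phi_S\le\sum_{e\notin S}\pi_e=o(N).$$

The derivative

$$\phi_S'(t)=\sum_{e\in S}Q_e\Pr\big((R_t\cap S)\setminus e\text{ spans }e\big)$$

is nondecreasing in $t$. Therefore

$$\phi_S'(t_2)\ge\frac{\phi_S(t_2)-\phi_S(t_1)}{t_2-t_1}=Q(S)-o(N).$$

Since $\min Q$ is a positive constant, $R_{t_2}\cap S$ spans all but $o(N)$ entries of $S$ in expectation. Its expected rank is thus at least $\mathrm{rk}(S)-o(N)$, and so $\phi(t_2)\le Q(S)-\mathrm{rk}(S)+o(N)$. Finally, $\phi(1)\le\phi(t_2)+(1-t_2)N$, and $t_2$ can be arbitrarily close to $1$. ∎

Write $\|Z\|_{\rm av}=\frac1{bc}\sum_e|Z_e|$. The *$L$-grid* cuts the rows, and also the columns, into $L$ intervals whose lengths differ by at most one. In Sections A.3–A.6, the remaining implied constants are absolute.

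**Proposition A.6.** *For every $L$ there is $\delta_L>0$ with the following property. Let $b,c\ge1/\delta_L$, $1\le m\le b$ and $1\le n\le c$. Let $P$ be $\delta_L$-close to $Q$, and let the profile $\bar Q$ be constant on the cells of the $L$-grid. Then some union of cells $S$ satisfies*

$$\nu_{m,n}(P)\le Q(S)-\mathrm{rk}_{m,n}(S)+\big(2\|Q-\bar Q\|_{\rm av}+O(1/L)\big)bc.$$

*Proof. Step 1: choosing a sample size.* For $T\subseteq[L]^2$, let $T[h,h']$ be its blow-up with cells of size $h\times h'$. For $\mu,\mu'\le2L$, put

$$\psi_T(h,h')=\frac{\mathrm{rk}_{\mu h,\mu'h'}(T[h,h'])}{L^2hh'}\le1.$$

By Fact A.1(c), $\psi_T$ does not decrease when $h,h'$ are replaced by multiples. Only finitely many cases occur, so we can choose one $h=h(L)$ such that:

- $\psi_T(h,h)\ge\sup\psi_T-1/L$ for all $T,\mu,\mu'$;
- the error in Lemma A.5 is at most $N/L$ for all $\mu,\mu'\le2L$ and all arrays with entries in $\{1/L,2/L,\dots,1\}$.

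*Step 2: rounding.* Discard fewer than $Lh$ rows so that the row classes have equal size divisible by $h$. Do the same for the columns. For small $\delta_L$, this removes at most $bc/L$ entries and at most half of the rows and of the columns. Rename the new dimensions $b,c$. Now $P$ is $4\delta_L$-close to $Q$.

Round $m,n$ up to $\mu b/L$ and $\mu'c/L$, where $\mu,\mu'\le2L$ are integers. Round $\bar Q$ up to positive multiples of $1/L$. By Fact A.1(a,b), all these changes cost $O(bc/L)$.

*Step 3: sampling.* Split each class uniformly at random into groups of size $h$. Form batches that contain one group from each class. Taking expectations in Fact A.1(c) gives

$$\frac{\nu_{m,n}(P)}{bc}\le\frac{\mathbb E\,\nu_{\mu h,\mu'h}(R_1)}{N}.$$

Here $R_1=\{(x,y):(j_x,k_y)\in P\}\subseteq[Lh]^2$ is the pattern on $h$ random rows and $h$ random columns from each class. Sampling these indices with replacement changes its law by $O(N\delta_L)$ in total variation.

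Given the indices, let $R_2$ contain each $(x,y)$ independently with probability $Q_{j_xk_y}$. The probability that $R_1$ equals a given pattern is the expectation of a product of $N$ factors $P_{j_xk_y}$ or $1-P_{j_xk_y}$.

Replace $P$ by $Q$ one factor at a time. Conditionally on all indices other than $j_x,k_y$, the other factors multiply to $u(j_x)v(k_y)$, with $u,v$ taking values in $[0,1]$. The change is bilinear in $u,v$, so it is extremal at indicator functions. It is therefore at most $4L^2\delta_L$ in absolute value. For small $\delta_L$, the laws of $R_1$ and $R_2$ are within $1/L$ in total variation.

Couple $R_2$ with the random set $R$ of Lemma A.5 for $\bar Q$, so that $\mathbb E|R_2\triangle R|=N\|Q-\bar Q\|_{\rm av}$. That lemma provides a pattern $T$ such that $S=T[b/L,c/L]$ satisfies

$$\frac{\nu_{m,n}(P)}{bc}\le\frac{\bar Q(S)}{bc}-\psi_T(h,h)+\|Q-\bar Q\|_{\rm av}+O(1/L).$$

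By Step 1, $\psi_T(h,h)\ge\mathrm{rk}_{m,n}(S)/(bc)-1/L$. Also $\bar Q(S)\le Q(S)+bc\|Q-\bar Q\|_{\rm av}$. ∎

### A.4 Proof of Theorem 3.7

Set $\ell_0=1$ and

$$L_i=\lceil\ell_i/\varepsilon\rceil,\qquad\gamma_i=\min(\delta_{L_i},\varepsilon/L_i^2),\qquad\ell_{i+1}=\ell_i2^{\lceil1/\gamma_i^2\rceil}.$$

Fact A.3 gives nested partitions with at most $\ell_i$ classes on each side. Their cell averages $Q_i$ are such that $P$ is $\gamma_i$-close to $Q_{i+1}$. The increments $Q_{i+1}-Q_i$ are orthogonal, and their mean squares sum to at most one. Hence $\|Q_{i+1}-Q_i\|_{\rm av}\le\varepsilon$ for some $i\le\varepsilon^{-2}$.

If $\min(b,c)<1/\gamma_i$, take $S=P$, which is a $2^{\min(b,c)}$-block set.

Otherwise, order the rows and columns so that the classes of the $i$-th partition are intervals. On each side, at most $\ell_i$ intervals of the $L_i$-grid meet more than one class. So some $\bar Q$ that is constant on the grid cells has $\|Q_{i+1}-\bar Q\|_{\rm av}=O(\varepsilon)$.

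Apply Proposition A.6 with $Q=Q_{i+1}$. Since $Q(S)\le|P\cap S|+L_i^2\gamma_ibc$, the claim follows with error $O(\varepsilon bc)$. In both cases, the number of classes is bounded in terms of $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

### A.5 Proof of Theorem 3.8

**Lemma A.7.** *Let $\mathcal K\subseteq\mathbb R^{b\times c}$ be a subspace of dimension at most $st/4$. Suppose its projection onto each row has dimension at most $t/4$, and onto each column at most $s/4$. Then $E\mapsto AEB^\top$ is injective on $\mathcal K$ for some $A\in\mathbb R^{s\times b}$ and $B\in\mathbb R^{t\times c}$.*

*Proof.* By transposition, assume $s\le t$. We count dimensions of semialgebraic sets.

Fix $1\le h\le s$ and $h$ column indices. The corresponding $b\times h$ submatrices $Z$ of elements of $\mathcal K$ form a space of dimension at most $hs/4$. Those of unit norm and rank $h$ form a set of dimension less than $hs/4$.

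For each such $Z$, the map $A\mapsto AZ$ is onto $\mathbb R^{s\times h}$. The matrices $A$ with $\operatorname{rank}(AZ)\le h/2$ therefore have codimension

$$(s-\lfloor h/2\rfloor)(h-\lfloor h/2\rfloor)\ge hs/4.$$

Their union over $Z$ is a null set. There are finitely many choices of columns, so we can fix $A$ with

$$\operatorname{rank}(AE)\ge\tfrac12\min(\operatorname{rank}E,\,s)\quad\text{for all }E\in\mathcal K.$$

A matrix of rank $r\ge1$ is determined by the $r$ rows and $r$ columns through a nonsingular $r\times r$ minor. Hence the rank-$r$ elements of $\mathcal K$ form a cone of dimension at most

$$\min\big(r(s+t)/4,\ st/4\big)\le t\min(r,s)/2.$$

Those of unit norm have strictly smaller dimension. For each of them, $AEB^\top=0$ imposes $t\operatorname{rank}(AE)\ge t\min(r,s)/2$ independent linear conditions on $B$. Almost every $B$ therefore avoids all of them. ∎

To prove the theorem, take a generic pair $A_0\in\mathbb R^{m\times b}$, $B_0\in\mathbb R^{n\times c}$ whose columns are in general position. The space of matrices $E$ supported on $P$ with $A_0EB_0^\top=0$ has dimension $\nu_{m,n}(P)\le st/4$.

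Suppose the current space projects onto some row with dimension above $t/4$, or onto some column with dimension above $s/4$. Mark that line and pass to the subspace vanishing on it. Repeating this marks at most $s$ rows and $t$ columns. It ends at a space $\mathcal K$ to which Lemma A.7 applies, giving matrices $A_1,B_1$.

Let $A$ stack $A_0$, $A_1$ and the coordinate vectors of the marked rows. Define $B$ in the same way from $B_0$, $B_1$ and the marked columns. These matrices have at most $m+2s$ and $n+2t$ rows.

Suppose $E$ is supported on $P$ and $AEB^\top=0$. Then $A_0EB_0^\top=0$. A marked row satisfies $E_{j:}B_0^\top=0$ and has at most $n$ nonzero entries, so it vanishes. Marked columns vanish likewise. Thus $E\in\mathcal K$, and $A_1EB_1^\top=0$ forces $E=0$. ∎

### A.6 Proofs of Theorem 3.4 and Corollary 3.5

**Lemma A.8.** *Let $Q$ be nonincreasing in each index, $1\le m\le b$ and $1\le n\le c$. Then $Q(S)-\mathrm{rk}_{m,n}(S)\le\mathrm{exc}_{m,n}(Q)$ for every $S\subseteq\Omega$.*

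*Proof.* For rows $j<j'$, replace the sections $S_j,S_{j'}\subseteq[c]$ by their union and intersection, respectively. The new set $S'$ has $Q(S')\ge Q(S)$.

It also has no larger rank. Take generic $A,B$, and replace column $A_{:j'}$ by $A_{:j}+zA_{:j'}$ with $z\ne0$. For $k\in S_j\cap S_{j'}$, the two vectors in column $k$ span the same space as $A_{:j}\otimes B_{:k}$ and $A_{:j'}\otimes B_{:k}$. For $k\in S_{j'}\setminus S_j$, the vector tends to $A_{:j}\otimes B_{:k}$ as $z\to0$. So a family of rank at most $\mathrm{rk}(S)$ converges to the generic family indexed by $S'$. This gives $\mathrm{rk}(S')\le\mathrm{rk}(S)$.

The same holds for columns. Every nontrivial shift decreases $\sum_{(j,k)\in S}(j+k)$, so we may assume that $S$ is closed under decreasing either index.

Let $\mathcal B=[m]\times[n]$. The choice $A=[I_m,0]$, $B=[I_n,0]$ shows that $\mathrm{rk}(S)\ge|S\cap\mathcal B|$. If $(m,n)\in S$, then $Q(S)-\mathrm{rk}(S)\le Q(\Omega)-mn$.

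Otherwise, put $u=|\{j:(j,n)\in S\}|<m$, $v=|\{k:(m,k)\in S\}|<n$ and $C=C([u],[v])$. Then $S\setminus\mathcal B\subseteq C$ and $C\cap\mathcal B\subseteq S$. Therefore

$$Q(S)\le Q(C)+|S\setminus C|,\qquad|S\cap\mathcal B|=nu+mv-uv+|S\setminus C|.$$

Subtracting proves the lemma. ∎

**Part (i).** The lower bound is Lemma 3.3. For the upper bound, sort the monotone profile $Q$, and let $\bar Q$ take its maximum on each cell of the $L$-grid. Along each of the $2L-1$ diagonals of cells, the oscillations of $Q$ sum to at most one. Hence $\|Q-\bar Q\|_{\rm av}=O(1/L)$.

Proposition A.6 and Lemma A.8 give $\nu_{m,n}(P)\le\mathrm{exc}_{m,n}(Q)+O(bc/L)$. A cross is a disjoint union of two rectangles, so $\mathrm{exc}_{m,n}(Q)\le\mathrm{exc}_{m,n}(P)+2\delta bc$. Choose $L$ large and then $\delta$ small.

**Part (ii).** Put $s=\lfloor\varepsilon b/2\rfloor$ and $t=\lfloor\varepsilon c/2\rfloor$. For small $\delta$ we have $st/4\ge\varepsilon^2bc/64$. Apply (i) at $(m_0,n_0)$ with accuracy $\varepsilon^2/128$, and take $\delta\le\varepsilon^2/128$. Then $\nu_{m_0,n_0}(P)\le st/4$. Theorem 3.8 and Fact A.1(b) give $\nu_{m,n}(P)=0$.

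**The corollary.** By transposition, let $Q$ be constant along rows. Take $|J|=u\le m_0$ and $|K|=v\le n_0$, and put $r=P(J\times[c])\le un_0$. Using closeness twice,

$$P(C(J,K))\le r+\frac vc(|P|-r)+2\delta bc\le\Big(1-\frac v{n_0}\Big)r+\frac v{n_0}|P|+2\delta bc.$$

The right side is at most $n_0u+m_0v-uv+2\delta bc$. Thus $\mathrm{exc}_{m_0,n_0}(P)\le2\delta bc$, and (ii) applies after halving $\delta$. ∎

### A.7 Proof of Proposition 3.6

Condition on $(X,Y)$. Except for RIA, each score is $\sigma_e|W_e|$ with fixed $\sigma_e>0$. Put $Q=\mathbb EP$. Changing one weight changes the mask by at most one exchange. By McDiarmid's inequality and a union bound over rectangles, $P$ is $\delta$-close to $Q$ with probability at least $1-2^{b+c+1}\exp(-2\delta^2bc)$.

For magnitude and Wanda the columns are exchangeable, and for OWanda the rows are. This gives the listed profiles.

For SymWanda, suppose $\sigma_e\le\sigma_f$. If $f$ is pruned, then $e$ is pruned after $W_e$ and $W_f$ are exchanged. Hence $Q_e\ge Q_f$, and sorting the channel norms shows that $Q$ is monotone.

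For RIA, compare its mask $P'$ with the equally large mask $P$ of the score $|W_{jk}|\|X_{:j}\|_2^\alpha$, to which the argument above applies. Divide the RIA scores by $(1/b+1/c)/\mathbb E|W_{11}|$, and fix $\gamma>0$. By the weak law of large numbers and Markov's inequality, with probability tending to one, the two log-scores differ by at most $\gamma$ outside $\gamma bc$ exceptional entries.

Let $\tau,\tau'$ be the cutoffs of $P,P'$. If $\tau'\ge\tau$, every nonexceptional entry of $P\setminus P'$ has its $P$-log-score within $\gamma$ of $\log\tau$. If $\tau'<\tau$, the same holds for $P'\setminus P$. These two differences have equal size.

The distribution function of $\log|W_{11}|$ is uniformly continuous. By the Glivenko–Cantelli theorem for independent variables, every interval of length $2\gamma$ therefore contains at most $(\eta(\gamma)+o(1))bc$ log-scores, where $\eta(\gamma)\to0$ as $\gamma\to0$. So $|P\triangle P'|=o(bc)$ in probability. ∎

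### A.8 Proofs of Theorem 3.10 and Corollary 3.11

Here $C$ depends only on $\kappa$. Write $n_*=\min(b,c)$, $p_e=1-q_e$ and $M=\Omega\setminus P$.

**Step 1: conditional variances.** Define

$$\Sigma(M)=H-H_{:M}H_{MM}^{-1}H_{M:}.$$

This is the covariance of $\zeta\sim\mathcal N(0,H)$ given $\zeta_M$. It equals $((H^{-1})_{PP})^{-1}$ on $P\times P$ and vanishes elsewhere. Minimizing over the kept weights gives $\mathcal E=\langle W,\Sigma(M)W\rangle$.

Put $\ell_e=\Sigma(M\setminus e)_{ee}\in[1/\kappa,\kappa]$, which does not depend on $W_e$. Averaging over the signs of $W$ removes the off-diagonal terms, so

$$\mathbb E[\mathcal E\mid H]=\sum_e\omega_e\,\mathbb E[\ell_e\mid H].\tag{3}$$

**Step 2: concentration.** Fix $M$. Flipping a column of $U$ or $V$ leaves $H$ unchanged, so we may take both special orthogonal. The inverse formula gives $\|\Sigma-\Sigma'\|\le\kappa^4\|H-H'\|$. Each entry of $\Sigma(M)$ is therefore $C$-Lipschitz in $(U,V)$, and has variance at most $C/n_*$ by Fact A.4.

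Conjugating $H$ by the sign flip of one row or column of $\Omega$ preserves its law. Off-diagonal entries of $\Sigma(M)$ thus have mean zero, and

$$\mathbb E_{U,V}\,\Sigma(M)_{ef}^2\le C/n_*\qquad(e\ne f).$$

Adding $f\ne e$ to the kept set lowers $\ell_e$ by

$$d_f=\frac{\Sigma(M\setminus\{e,f\})_{ef}^2}{\Sigma(M\setminus\{e,f\})_{ff}}.$$

Hence $\mathbb E[d_f\mid M]\le C/n_*$. Since $d_f$ does not depend on whether $f\in M$, we also have $q_f\,\mathbb Ed_f\le\kappa\,\mathbb E\,\Sigma(M\setminus e)_{ef}^2$. Summing gives $\sum_f\mathbb Ed_f\le C$. The Efron–Stein inequality now yields

$$\operatorname{Var}\mathbb E[\ell_e\mid M]\le\sum_f\mathbb E\big[\mathbb E[d_f\mid M]^2\big]\le C/n_*.$$

Together with the bound for fixed $M$, this shows $\operatorname{Var}\ell_e\le C/n_*$.

**Step 3: an approximate solution of (1).** Put $\hat\theta_e=q_e\,\mathbb E\ell_e/p_e$, $\hat\Theta=\mathrm{Diag}\,\hat\theta$, $\bar\Sigma=\mathbb E[\Sigma(M)\mid H]$ and $z_e=\Sigma(M\setminus e)_{:e}$.

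Column $e$ of $\Sigma(M)$ is $\mathbf 1_{e\notin M}z_e$. The matrix $I-\Sigma(M)H^{-1}$ holds the regression coefficients of $\zeta$ on $\zeta_M$, so its column $e$ is $\mathbf 1_{e\in M}z_e/\ell_e$. Averaging over $M$ gives

$$I-\bar\Sigma H^{-1}=\bar\Sigma\hat\Theta^{-1}+T,\qquad T_{:e}=p_e\,\mathbb E\Big[z_e\Big(\frac1{\ell_e}-\frac1{\mathbb E\ell_e}\Big)\,\Big|\,H\Big].$$

By Step 2, $\mathbb E\|T\|_F^2\le Cbc/n_*$. Solving for $\bar\Sigma$ gives

$$\bar\Sigma=(I-T)\big(\hat\Theta-\hat\Theta(H+\hat\Theta)^{-1}\hat\Theta\big).$$

On the other hand, $\bar\Sigma_{ee}=q_e\mathbb E[\ell_e\mid H]$, which equals $p_e\hat\theta_e$ up to mean square error $C/n_*$. Let $F_e(\theta)$ denote the left side of (1). Comparing the two expressions for the diagonal gives

$$\mathbb E\|F(\hat\theta)-q\|_2^2\le Cbc/n_*.\tag{4}$$

**Step 4: stability.** Write $\theta_e=\exp(x_e)$ and $\Theta=\mathrm{Diag}\,\theta$. Then $F$ is the gradient of $\Phi(x)=\log\det(H+\Theta)$. Its Hessian is the entrywise product $\Gamma\circ(I-\Gamma)$, where $\Gamma=\Theta^{1/2}(H+\Theta)^{-1}\Theta^{1/2}$ satisfies

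$$\mathrm{Diag}\Big(\frac{\theta_e}{\theta_e+\kappa}\Big)\preceq\Gamma\preceq\mathrm{Diag}\Big(\frac{\theta_e}{\theta_e+1/\kappa}\Big).\tag{5}$$

By the Schur product theorem, $\Phi$ is strictly convex. Its Hessian is at least $I/C$ on the box where all $\theta_e\in[\kappa^{-2},\kappa^2]$. Moreover,

$$\Phi(x)-\langle q,x\rangle\ge\sum_e\big[\log(\kappa^{-1}+\exp(x_e))-q_ex_e\big],$$

and the right side is coercive. Hence (1) has exactly one solution.

By (5), this solution lies in the box, and so does $\hat\theta$. Strong convexity gives $\|\theta-\hat\theta\|_2\le C\|F(\hat\theta)-q\|_2$. Combining this with (4) and Step 2,

$$\mathbb E\sum_e\Big(\mathbb E[\ell_e\mid H]-\frac{p_e}{q_e}\theta_e\Big)^2\le\frac{Cbc}{n_*}.$$

Equation (3) and the Cauchy–Schwarz inequality prove Theorem 3.10.

For Corollary 3.11, permutation symmetry makes $\hat\theta$ constant, and the eigenvalues $h_i$ are deterministic. Averaging the coordinates in (4) gives

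$$\frac1{bc}\sum_i\frac{\hat\theta}{\hat\theta+h_i}=q+O_\kappa(n_*^{-1/2}).$$

The derivative of the left side is bounded below on $[\kappa^{-2},\kappa^2]$. Thus $\hat\theta=\theta_*+O_\kappa(n_*^{-1/2})$, and taking expectations in (3) finishes the proof. ∎
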